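# Local Training in a Subspace Saves Exactly a Factor d/(d−r) in Rounds, and Only with Exponential Local Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace methods for federated learning confine each round of local training to an $r$-dimensional affine subspace of $\mathbb R^d$. We determine how many rounds local training can save under this restriction. Let $\rho=r/d$. Suppose that each round reveals the entire objective on a subspace of the algorithm's choice. For an $L$-smooth objective with initial gap $\Delta$ and small $\varepsilon$, finding an $\varepsilon$-stationary point then takes $\Theta\big(\frac{1-\rho}{\rho}L\Delta\varepsilon^{-2}\big)$ rounds, provided the codimension $d-r$ is at least logarithmic. The upper bound is attained by a drift-corrected method that sends $O(r)$ numbers per client and round. We also show that any method making at most $2^{d/40}$ local gradient queries per round needs $\Omega(\sqrt{1-\rho}\,L\Delta\varepsilon^{-2})$ rounds. Both lower bounds hold for randomized algorithms, identical clients and exact gradients.

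## 1 Introduction

Federated methods take many local steps in order to save communication rounds. Subspace methods make each round cheaper by keeping those steps inside a shared subspace. The SSF method of Zhu, Huang, Xu and Li [1] combines the two ideas with the control variates of SCAFFOLD [2].

Write $M=L\Delta/\varepsilon^2$. With exact gradients, and apart from an initialization term, the analysis in [1] gives $O(M/\rho^2)$ rounds for any number of local steps. One projected gradient step per round already gives $O(M/\rho)$ [5]. Neither bound shows a benefit from local training. Yet when $\rho=1$ and the clients are identical, one round of local training solves the problem. How much of this benefit survives when some directions are frozen in every round?

We answer this for the noise-free term of the complexity. Our contributions are the following.

- **A lower bound for unlimited local work.** Every algorithm needs $\Omega\big(\frac{1-\rho}{\rho}M\big)$ rounds, even if it chooses its subspaces adaptively and sees the whole objective on each (Theorem 1). It suffices to freeze $20\log_2(dM)$ directions.
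- **An exponential barrier.** With at most $2^{d/40}$ local queries per round, $\Omega(\sqrt{1-\rho}\,M)$ rounds are necessary (Theorem 2).
- **A method that matches Theorem 1.** If the clients' Hessians differ by at most $\delta$, then $O\big(\frac{(1-\rho)L+\delta}{\rho}\cdot\frac{\Delta}{\varepsilon^2}+\log\frac2{1-\rho}\big)$ rounds suffice (Theorem 3).

The best possible gain over the one-step rate is therefore $\Theta(1/(1-\rho))$. Any gain of larger order than $1/\sqrt{1-\rho}$ requires exponentially many local queries.

## 2 Related Work

### 2.1 Subspace Methods and Drift Correction

SSF [1] and FedSub [3] take corrected local steps in a random subspace. RSO [4] solves a proximal subproblem in each subspace and obtains $O(M/\rho)$ rounds, the order of subspace gradient descent [5]. Under the extra assumption of a Lipschitz Hessian, the subspace cubic Newton method of [6] has a rate that improves as $r$ approaches $d$.

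Our local subproblem is a subspace version of DANE [7]. The final phase of our method uses recursive regularization, as in [8] and in the Borwein–Preiss principle [9].

### 2.2 Lower Bounds for Stationary Points

Carmon et al. [10] proved that $\Omega(M)$ point queries are necessary in high dimension. Zhou, Liu and Suzuki [11] extended this to every $d\ge7$; see also [12].

Xia and Yuan [13] proved an $\Omega(dM)$ bound for exact function values when $d\gtrsim M\log M$. Peng, Tang and Jia [14] allow gradient projections charged by their rank. They prove $\Omega(dM)$ for deterministic algorithms and leave the randomized case open. The case $r=1$ of Theorem 1 settles it, since a call of rank $s$ can be simulated by at most $s+1$ line queries.

### 2.3 Positioning of This Work

The lower bounds above charge for each evaluation, so they do not restrict a method that sees an entire subspace at once.

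Our hard function has the recursive skeleton of [11]: a time coordinate, a moving well, and nested platforms that store accumulated depth. The platforms of [11] are balls, which a subspace of small codimension meets from far away. The main new ingredient is to replace them by thin polytopes. These have enough vertices to conceal the path inside them, yet any given subspace is likely to miss them. That sets of small mean width avoid random subspaces is a classical idea [15]. The comparison with a run on truncated functions is also standard [10].

## 3 Methodology

### 3.1 Problem setup and oracle models

There are $N$ clients, and $F=\frac1N\sum_iF_i$. The goal is a point with $\|\nabla F(x)\|\le\varepsilon$. Fix $1\le r<d$, and call an affine subspace of dimension at most $r$ a *slice*.

A **slice algorithm** chooses a slice in each round and receives the restriction of $F$ to it.

A **$K$-query algorithm** also chooses a slice in each round. It then receives $F$ and the full gradient $\nabla F$ at up to $K$ adaptively chosen points of that slice.

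Both may be randomized and may output any point. Their decisions are Borel functions of a seed and of the past answers, defined for arbitrary answers. A restriction is recorded by its values on a countable dense subset of the slice.

The lower bounds use $F_1=\dots=F_N$. In that case SSF, FedSub and RSO are slice algorithms for any number of local steps. They use only projected gradients at points of the current slice, and the restriction determines these.

### 3.2 Intuition

This paragraph is heuristic and is not used in the proofs. Take $L=\varepsilon=1$ and $\theta=\sqrt{1-\rho}$. A valley with no stationary point descends at least $R$ over length $R$, so smoothness forces it to have width about $\sqrt R$. A slice passes at distance about $\theta R$ from a random point at distance $R$. The slice therefore stays in the valley until $R\approx\theta^{-2}$, which is the progress available in one round. An algorithm with few queries must also pass through every passage of unit width, and it misses these once $R\approx\theta^{-1}$.

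### 3.3 Main algorithm

Let $P\in\mathbb R^{r\times d}$ be a fresh shared random matrix with orthonormal rows. For a point $x$ and a strongly convex quadratic $g$, define $\mathrm{Round}(x,g)$ as follows.

1. Each client sends $P\nabla F_i(x)$. The server forwards the average to client 1.
2. Client 1 computes
$$\zeta\in\arg\min_{\zeta\in\mathbb R^r}\Big\{(F_1+g)(x+P^\top\zeta)+\langle P\nabla F(x)-P\nabla F_1(x),\zeta\rangle+\tfrac\delta2\|\zeta\|^2\Big\}.$$
3. The server broadcasts $\zeta$. The result is $x+P^\top\zeta$.

Put $\omega=(1-\rho)/\rho$, $\kappa=\omega L+\delta/\rho$ and $\pi_x=4\kappa\|\cdot-x\|^2$.

**Algorithm 1** (for $\kappa\le L/64$).

1. Set $x^0=0$ and $x^{t+1}=\mathrm{Round}(x^t,\kappa\|\cdot-x^t\|^2)$ for $t<T$.
2. Draw $z^0$ uniformly from $x^0,\dots,x^{T-1}$, and set $g_0=\pi_{z^0}$.
3. For $s<S:=\lceil\log_4(L/\kappa)\rceil$, set $g_{s+1}=g_s+\pi_{z^s}$ and $z^{s+1}=\mathrm{Round}(z^s,g_{s+1})$.
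4. Output $z^S$.

If $\kappa>L/64$, the algorithm instead runs $x^{t+1}=x^t-P_t^\top P_t\nabla F(x^t)/L$ and outputs a uniform choice among $x^0,\dots,x^{T-1}$.

The subproblem in Round is a global nonconvex minimization. Theorem 2 shows that exponential local work is unavoidable at the resulting rate.

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (smoothness and gap).** Each $F_i$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (for the upper bound).** The map $\nabla(F_1-F)$ is $\delta$-Lipschitz. The matrices $P_t$ are independent, with $P_tP_t^\top=I_r$ and $\mathbb E[P_t^\top P_t]=\rho I_d$.

**Assumption 3 (for the lower bounds).** We have $d-r\ge20\log_2(dM)$ and $(1-\rho)M\ge C_0$, for a sufficiently large absolute constant $C_0$.

One can always take $\delta\le2L$. Assumption 3 implies $d>128$. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

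### 4.2 Notation and projector geometry

Write $x=(s,y)\in\mathbb R\times\mathbb R^n$ with $n=d-1$, and call $s$ the time. Fix an integer $k$ with $3\log_2n\le k<n$, and put
$$\theta=\sqrt{k/n},\qquad\beta=2^{1-k/2}.$$
Let $\mathbb B(w)$ be the closed ball of radius $w$ about $0$, and let $\operatorname{rad}\mathcal K=\max_{z\in\mathcal K}\|z\|$.

Let $Q$ be an orthogonal projector of rank $k$, and let $u$ be uniform on the unit sphere. By [16, Lemma 2.2], $\Pr(\|Qu\|^2\le\eta k/n)\le\exp\big(\frac k2(1-\eta+\ln\eta)\big)$ for $0<\eta<1$. Taking $\eta=1/16$ gives
$$\Pr(\|Qu\|\le\theta/4)\le2^{-k}.\tag{1}$$

For a compact set $\mathcal K$ and a Haar orthogonal matrix $O$, define the *width*
$$\operatorname{wd}\mathcal K=\Big(\mathbb E\max_{z\in\mathcal K}\|QOz\|^{2k}\Big)^{1/(2k)}.$$
It does not depend on $Q$, and it is unchanged by orthogonal maps and convex hulls. It is subadditive under Minkowski sums and unions. Moreover,
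$$\theta\operatorname{rad}\mathcal K\le\operatorname{wd}\mathcal K\le\operatorname{rad}\mathcal K,\qquad \operatorname{wd}\{z\}\le2\theta\|z\|,\qquad \operatorname{wd}\bigcup_{i\le4^k}\mathcal K_i\le2\max_i\operatorname{wd}\mathcal K_i.\tag{2}$$
The lower bound is Jensen's inequality. The bound for a point follows from the Beta moment $\mathbb E\|Qu\|^{2k}=\prod_{j<k}\frac{k+2j}{n+2j}\le(3k/n)^k$. The last bound follows by replacing a maximum of $2k$-th powers by their sum.

### 4.3 Thin platforms

**Lemma 1 (hiding with few rotations).** Let $\operatorname{wd}\mathcal K\le\theta R/16$ and $Z=Re_1+\mathcal K$. There is a probability measure $\mu$ on the orthogonal group with the following properties.

(a) Every linear subspace of dimension at most $n-k$ meets $OZ$ with probability at most $\beta$ when $O\sim\mu$.

(b) $\operatorname{wd}\bigcup_{O\in\operatorname{supp}\mu}OZ\le2\operatorname{wd}Z$.

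If $k\ge n/4$, then $\mu$ can be Haar measure.

*Proof.* Call $O$ *bad for $Q$* if $\min_{z\in Z}\|QOz\|\le\theta R/8$. This requires $\|QOe_1\|\le\theta/4$ or $\max_{z\in\mathcal K}\|QOz\|\ge\theta R/8$. By (1) and Markov's inequality, it has Haar probability at most $2^{-k}+4^{-k}\le\beta/2$.

A subspace of dimension at most $n-k$ lies in the kernel of some $Q$, so Haar measure satisfies (a). If $k\ge n/4$, it also satisfies (b): the union has width at most $\operatorname{rad}Z\le\operatorname{wd}Z/\theta\le2\operatorname{wd}Z$.

For general $k$, take a $\theta/16$-net of the rank-$k$ projectors in operator norm. The volume bound gives one of size at most $(1+32/\theta)^{n^2}<e^{2n^3}$. Draw $4^k$ independent Haar matrices. For a fixed net point, Hoeffding's inequality shows that the bad fraction exceeds $\beta$ with probability at most $\exp(-2\cdot2^k)\le e^{-2n^3}$. Hence some sample has bad fraction at most $\beta$ at every net point. Let $\mu$ be uniform on that sample.

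Property (b) follows from (2). For (a), note that $\operatorname{rad}Z\le2R$. If $\ker Q$ meets $OZ$, then $O$ is therefore bad for the net point nearest to $Q$. ∎

We use Haar measure whenever $k\ge n/4$. Set
$$A=256,\qquad w_\ell=A^\ell/\theta,\qquad\tau_\ell=w_\ell/\theta,\qquad R_\ell=128\tau_\ell.$$
Starting from $\mathcal K_{-1}=\{0\}$, define
$$Z_\ell=R_\ell e_1+\mathcal K_{\ell-1}+\mathbb B(4w_\ell),\qquad \mathcal K_\ell=\operatorname{conv}\Big(\mathbb B(2w_\ell)\cup\bigcup_{O\in\operatorname{supp}\mu_\ell}OZ_\ell\Big),$$
where $\mu_\ell$ is the measure that Lemma 1 gives for $Z_\ell$.

The lemma applies at every level. If $\operatorname{wd}\mathcal K_{\ell-1}\le4w_\ell$, then $\mathcal K_{\ell-1}+\mathbb B(4w_\ell)$ has width at most $8w_\ell=\theta R_\ell/16$. It follows that $\operatorname{wd}Z_\ell\le264w_\ell$ and $\operatorname{wd}\mathcal K_\ell\le530w_\ell\le4w_{\ell+1}$. In particular,
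$$\operatorname{rad}\mathcal K_{\ell-1}\le4\tau_\ell.\tag{3}$$
All these sets and measures are deterministic.

### 4.4 The hard function

Fix integers $0\le\ell_0<h$. Let $b_0=0$, let $b_\ell=1$ for $1\le\ell\le\ell_0$, and let $b_\ell=A^2$ for $\ell>\ell_0$. Define
$$\Lambda_\ell=A^{\max\{\ell-\ell_0,0\}}\tau_\ell,\qquad D_\ell(s)=3A\Lambda_\ell+2s,$$
$$H_0=\tau_0,\qquad H_\ell=b_\ell H_{\ell-1}+(3b_\ell+1)\tau_\ell.$$
Then
$$1\le w_\ell\le\tau_\ell\le\Lambda_\ell\le w_\ell^2,\qquad H_\ell\le4A\Lambda_\ell.\tag{4}$$
For the last bound, induction gives $H_\ell\le5\tau_\ell$ when $\ell\le\ell_0$. Each later level increases $H_\ell/\Lambda_\ell$ by $(3A^2+1)A^{\ell_0-\ell}$, and these increments sum to at most $3A+4$.

Let $\alpha(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It satisfies $\alpha'\ge\min\{\alpha,1-\alpha\}$. For a point or compact convex set $\mathcal C$, define the *well*
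$$\Psi(y;\mathcal C,v)=\alpha\big(2-\operatorname{dist}(y,\mathcal C)/v\big).$$
It equals $1$ within distance $v$ of $\mathcal C$ and vanishes beyond distance $2v$.

**Blocks.** A *level-$\ell$ block* is a random function $W$ on $[0,H_\ell]\times\mathbb R^n$, together with an *exit* point. Write $b=b_\ell$. Independently draw $O_1,\dots,O_{b+1}\sim\mu_\ell$ and $b$ blocks $W^j$ of level $\ell-1$, with exits $q^j$. These blocks are the *children*. Put
$$z_j=R_\ell O_je_1,\qquad\mathcal C_j=z_j+O_j\mathcal K_{\ell-1},\qquad q_j=z_j+O_jq^j,\qquad q_0=0.$$
The exit of the block is $z_{b+1}$, and $\mathcal C_j$ is the *platform* of child $j$.

The time interval is divided into stages. For $j=1,\dots,b$ there are four stages in the order listed below, and a final move $b+1$ follows. A child stage lasts $H_{\ell-1}$, and every other stage lasts $\tau_\ell$.

Let child stage $j$ start at time $s_j$, and set $E_j=D_\ell(s_j)-D_{\ell-1}(0)\ge0$. Put $v=w_{\ell-1}$, $v_0=v_{b+1}=w_\ell$ and $v_1=\dots=v_b=v$. In a stage that starts at $s'$, abbreviate $\alpha((s-s')/\tau_\ell)$ by $\alpha$.

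- **Move $j$:** $W=D_\ell(s)\,\Psi\big(y;(1-\alpha)q_{j-1}+\alpha z_j,\ (1-\alpha)v_{j-1}+\alpha v_j\big)$.
- **Opening $j$:** $W=(D_\ell(s)-E_j)\Psi(y;z_j,v)+E_j\Psi(y;z_j+\alpha O_j\mathcal K_{\ell-1},v)$.
- **Child $j$:** $W=W^j\big(s-s_j,O_j^\top(y-z_j)\big)+E_j\Psi(y;\mathcal C_j,v)$.
- **Closing $j$:** $W=\big(D_\ell(s)-(1-\alpha)E_j\big)\Psi(y;q_j,v)+(1-\alpha)E_j\Psi(y;\mathcal C_j,v)$.

A level-$0$ block is a single move, which we call a *leaf*.

By induction, $0\le W\le D_\ell(s)$ and $W(s,\cdot)$ is supported in $\mathcal K_\ell$. Indeed, the last three stages are supported in $O_jZ_\ell$, and a move is supported in the convex hull of its initial and final supports. In particular, $q_j+\mathbb B(2v)\subseteq\mathcal C_j$.

**The full function.** Let $W$ be a level-$h$ block with exit $q$. Extend $D_h$ from $[-\tau_h,H_h]$ to a function $\hat D$ on $\mathbb R$. Its derivative falls linearly from $2$ to $0$ on the two adjacent unit intervals and vanishes beyond them. Let $\varphi(0)=0$ and $\varphi'(z)=\min\{\max\{z,0\},1\}$. Put
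$$\Gamma(s,y)=\varphi\big(\|y\|-4A\tau_h\,\alpha(1+s/\tau_h)\big),$$
$$f(s,y)=\Gamma(s,y)+\begin{cases}-s-D_h(0)+\hat D(s)\big(1-\Psi(y;0,w_h)\big),&s\le0,\\ s-W(s,y),&0\le s\le H_h,\\ s-\hat D(s)\Psi(y;q,w_h),&s\ge H_h.\end{cases}$$

### 4.5 Smoothness and gradient bounds

**Lemma 2 (one well).** Let $\psi(s,y)$ be a factor $\Psi$ displayed in a stage of level $\ell$, and put $w=w_\ell$. On that stage, $\|\nabla\psi\|\le C/w$ and $\nabla\psi$ is $C/w^2$-Lipschitz. Moreover,
$$|\partial_s\psi|\le C\|\nabla_y\psi\|,\qquad\|\nabla_y\psi\|\ge\min\{\psi,1-\psi\}/w,$$
and $\partial_s\psi=0$ at both ends of the stage.

*Proof.* Each such factor has the form $\Psi(y;z_0+a(s)\mathcal K,v(s))$, where $\mathcal K$ is a point or a compact convex set. Here $a(s)$ is $\tau_\ell\alpha$ or the constant $\tau_\ell$, and $w/A\le v(s)\le w$. By (3), $\operatorname{rad}\mathcal K\le C$. The functions $a$ and $v$ have first derivatives bounded by $C$ and second derivatives bounded by $C/w$. Their first derivatives vanish at the ends of the stage.

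Consider $\phi(a,y)=\min_{z\in\mathcal K}\|y-z_0-az\|$ for $a\ge0$. It is $C$-Lipschitz. It is jointly convex, because $\{(a,az):a\ge0,\ z\in\mathcal K\}$ is convex. Where $\phi>w/(2A)$, it is a minimum of functions whose Hessians are at most $C/w$, so it is locally semiconcave with that constant. Being both convex and semiconcave, it has a locally $C/w$-Lipschitz gradient there, and this gradient extends continuously to $a=0$. Also $\|\nabla_y\phi\|=1$ there.

Let $u=\phi(a(s),y)/v(s)$. On $\{1/2<u<3\}$ we obtain $\|\nabla u\|\le C/w$, $\|\nabla_yu\|\ge1/w$, and $\|\nabla^2u\|\le C/w^2$ almost everywhere. Since $\psi=\alpha(2-u)$ is locally constant outside $\{1\le u\le2\}$, the chain rule gives all the claims. ∎

**Lemma 3 (no early stationary points).** There is an absolute constant $C_1\ge9A$ such that every realization of $f$ has the following properties.

(a) $\nabla f$ is $C_1$-Lipschitz.

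(b) $f(0)-\inf f\le C_1\Lambda_h$.

(c) $\|\nabla f(s,y)\|\ge1/C_1$ whenever $\|y-q\|>2w_h$.

*Proof.* **Step 1: stages other than child stages.** Fix a level $\ell$, and write $w=w_\ell$ and $\Lambda=\Lambda_\ell$. By (4), each coefficient of a well is at most $Cw^2$. Its first derivative is bounded by $Cw$ and its second by $C$. Lemma 2 then shows that $\nabla W$ is $C$-Lipschitz on the stage.

Let $\psi$ be the first well in the stage formula, and let $\chi$ be the second, if there is one. The coefficient of $\psi$ is at least $\Lambda/A$. This is clear for a move. In the other stages it is at least $3A\Lambda_{\ell-1}-2\tau_\ell\ge A\Lambda_{\ell-1}\ge\Lambda/A$.

The gradients $\nabla_y\psi$ and $\nabla_y\chi$ have nonnegative inner product. In an opening, they are nonnegative multiples of $z_j-y$ and $\Pi y-y$, where $\Pi$ projects onto a convex set containing $z_j$. In a closing, $\chi=1$ near the support of $\psi$. So the $y$-gradient of each term has norm at most $\gamma:=\|\nabla_yW\|$. Lemma 2 now gives
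$$\gamma\ge\frac{\Lambda}{Aw}\min\{\psi,1-\psi\},\qquad|\partial_sW-2\psi+e(1-\psi)|\le C\gamma,\tag{5}$$
with $0\le e\le C\Lambda/w$. Here $e=0$ in moves and openings. In a closing, $e=E_j\chi\,\partial_s\alpha$, because $\chi\psi=\psi$.

Recall that $\Lambda\ge w$. If $\psi\le1/2$, then (5) gives $1-\partial_sW\ge1-C\gamma$. If $\psi>1/2$, it gives
$$1-\partial_sW\le-1+(2+e)(1-\psi)+C\gamma\le-1+C\gamma.$$
In both cases $\|\nabla(s-W)\|\ge c$.

**Step 2: child stages and junctions.** On the open set $\{\operatorname{dist}(y,\mathcal C_j)<v\}$, the function $W$ is a constant plus an isometric copy of the child. On the open set $\{y\notin\mathcal C_j\}$, it equals $E_j\Psi(y;\mathcal C_j,v)$. That function has a $C$-Lipschitz gradient and does not depend on $s$. The two sets cover the stage, so both bounds of Step 1 pass from child to parent with no loss in the constants.

At each end of each stage, the formulas give $W=D_\ell(s)\psi$ and $\partial_sW=2\psi$ for a single well $\psi$ centered at a point. For child stages this follows by induction and the choice of $E_j$. Adjacent stages have the same $\psi$, so values and gradients agree at the junctions.

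**Step 3: the full function.** The gradient of $\Gamma$ is $C$-Lipschitz, since $\varphi'(\|y\|-a)\le\|y\|$ for $a\ge0$. On $[-\tau_h,0]$ we have $f=s-D_h(s)\Psi(y;0,w_h)+\Gamma$. So the three formulas for $f$ join in a $C^1$ manner, and (a) follows.

For (b), note that $f(0)=-D_h(0)$ and $f\ge-D_h(H_h)-1$, and use (4).

For (c), consider four ranges of $s$.

- If $s\le-\tau_h$, then $\partial_sf=-1$ for $\|y\|\le1$. For $\|y\|\ge1$, the radial derivative is at least $1$.
- If $-\tau_h\le s\le0$, the $y$-gradients of $D_h\Psi$ and $-\Gamma$ both point to the origin. Also $|\partial_s\Gamma|\le C\|\nabla_y\Gamma\|$. So (5) holds for $D_h\Psi-\Gamma$ with $e=0$, and Step 1 applies.
- If $0\le s\le H_h$, then $\nabla\Gamma=0$ for $y\in\mathcal K_h$ by (3), and Steps 1–2 apply. For other $y$, $\partial_sf=1$.
- If $s\ge H_h$ and $\|y-q\|>2w_h$, then $\partial_sf=1$. ∎

**Scaling.** Given $k$ and $\ell_0$, let $h$ be the largest integer with $\Lambda_h\le M/(4C_1^4)$. We have $h>\ell_0$ provided $M\ge4C_1^4A^2\tau_{\ell_0}$. Assumption 3 ensures this in both applications below. Set
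$$F(x)=\frac{L\lambda^2}{C_1}f(x/\lambda),\qquad\lambda=\frac{2C_1^2\varepsilon}{L}.$$
Then $F$ satisfies Assumption 1, and $\|\nabla F(\lambda x)\|\ge2\varepsilon$ whenever $\|\nabla f(x)\|\ge1/C_1$. It thus suffices to study algorithms run on $f$. By (4), the number $I$ of leaves and the number $J$ of moves satisfy
$$cM/\tau_{\ell_0}\le\Lambda_h/\tau_{\ell_0}=I\le J\le M.\tag{6}$$

### 4.6 What a subspace can see

Number the moves of all levels $1,\dots,J$ in time order. From now on $O_j$ denotes the rotation drawn for move $j$. These rotations are independent.

Move $j$ belongs to a block of some level $\ell_j$, which is placed in $\mathbb R^n$ by an isometry $y\mapsto o_j+U_jy$. Both $o_j$ and $U_j$ depend only on moves that precede this block. Move $j$ travels from $a_{j-1}$ to $a_j$, where
$$a_0=0,\qquad a_j=o_j+u_j,\qquad u_j=R_{\ell_j}U_jO_je_1.$$

Unroll the recursion, and assign each term that contains a random well to a move.

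- The term of a move stage is assigned to that move.
- Both terms of an opening are assigned to the move just before it. So are the platform terms of the following child stage and closing.
- The first term of a closing is assigned to the child's last move.
- The well used for $s\ge H_h$ is assigned to move $J$.

Let $G_j$ be the sum of the terms assigned to $j$, each restricted to its half-open time interval. Let $f^{(i)}$ be $f$ with every $G_j$, $j>i$, deleted. Gradients of these functions are taken stage by stage. Then $f^{(i)}$ depends only on $O_1,\dots,O_i$. Apart from the term of move stage $j$ itself, $G_j$ has its $y$-support in
$$\mathcal Z_j=o_j+U_jO_jZ_{\ell_j}.$$

Let $i$ be a leaf. Call a linear subspace $V\subseteq\mathbb R^n$ *$i$-clear* if two conditions hold.

**(C1)** For every $j>i$, the space $V+\operatorname{span}\{o_j,a_{j-1}\}$ misses $U_jO_jZ_{\ell_j}$.

**(C2)** For every $j$ with $i\le j<J$ that is the last move of its block,
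$$\operatorname{dist}\big(u_j,\ V+\operatorname{span}\{o_j,a_{j+1}\}\big)>4w_{\ell_j}.$$

**Lemma 4 (clear subspaces).**

(a) If $V$ is $i$-clear, then $f$ and $f^{(i)}$ have the same values and gradients on $\mathbb R\times V$. Moreover, $\|\nabla f\|\ge1/C_1$ there.

(b) Suppose $\dim V\le n-k-2$ and $V$ is determined by $O_1,\dots,O_i$ and an independent seed. Then each of the at most $2J$ conditions fails with probability at most $\beta$, except possibly (C2) for $j=i$. There is no exception if $V$ does not depend on $O_i$.

*Proof.* (a) Let $j>i$. By (C1), $V$ misses $\mathcal Z_j$. It remains to show that $V$ misses the support of move stage $j$.

Suppose $j$ is the first move of its block. Then $j-1$ is a move of the parent, so it is not a leaf and $j-1>i$. The whole block is supported in $\mathcal Z_{j-1}$, which $V$ misses.

Otherwise $j-1$ is the last move of a child. Let $p=(1-\alpha)a_{j-1}+\alpha a_j$ be the center of the well. Enlarging $V$ in two ways gives
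$$\operatorname{dist}(p,V)\ge\alpha\operatorname{dist}\big(u_j,V+\operatorname{span}\{o_j,a_{j-1}\}\big),$$
$$\operatorname{dist}(p,V)\ge(1-\alpha)\operatorname{dist}\big(u_{j-1},V+\operatorname{span}\{o_{j-1},a_j\}\big).$$
By (C1) and (C2), the distances on the right exceed $4w_{\ell_j}$ and $4w_{\ell_{j-1}}$. Averaging the two bounds gives
$$\operatorname{dist}(p,V)>2\big(\alpha w_{\ell_j}+(1-\alpha)w_{\ell_{j-1}}\big).$$
The right side is at least the radius of the support.

Finally, $J>i$ and $q+\mathbb B(2w_h)\subseteq\mathcal Z_J$. So Lemma 3(c) applies on $\mathbb R\times V$.

(b) In each condition, neither the enlarged subspace nor $U_j$ depends on $O_j$. For (C2), this uses the fact that move $j+1$ belongs to the parent block. Condition on everything except $O_j$, and apply Lemma 1(a). For (C2), note that $U_jO_jZ_{\ell_j}$ contains $u_j+\mathbb B(4w_{\ell_j})$. ∎

### 4.7 Main lower bounds

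**Theorem 1 (unlimited local work).** Under Assumption 3, there is a random $F$ satisfying Assumption 1 with the following property. Every slice algorithm that uses at most
$$c\,\frac{1-\rho}{\rho}\cdot\frac{L\Delta}{\varepsilon^2}$$
rounds outputs an $\varepsilon$-stationary point with probability at most $1/d$.

*Proof.* **Step 1: parameters.** Take $\ell_0=0$, so that $\tau_{\ell_0}=\theta^{-2}$. Choose $k$ and an integer $m$ as follows.

- If $\rho>1/2$, let $k=d-r-4$ and $m=1$. Then $\theta^2\ge(1-\rho)/2$.
- If $\rho\le1/2$, let $k=\lceil n/4\rceil$ and $m=\lfloor(n-k-2)/(r+1)\rfloor$. Then $\theta^2\ge1/4$ and $m\ge1/(8\rho)$.

In both cases $k\ge(d-r)/4\ge5\log_2(dM)$, $m(r+1)\le n-k-2$, and $m\theta^2\ge\omega/32$. By (6), $mI\ge c\,\omega M$.

Consider an algorithm with fewer than $mI$ rounds. Append its output as a one-point slice, and pad the run to $mI$ rounds.

**Step 2: a virtual run.** Divide the rounds into $I$ phases of length $m$, one for each leaf in time order. In the phase of leaf $i$, answer with $f^{(i)}$ instead of $f$. Let $V_i$ be the linear span of the $y$-components of the slices of that phase. Then $\dim V_i\le m(r+1)$, and $V_i$ depends only on the seed and $O_1,\dots,O_i$.

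Suppose every $V_i$ is $i$-clear. By Lemma 4(a) and induction on the rounds, the virtual and real runs coincide, and $\|\nabla f\|\ge1/C_1$ at the output.

**Step 3: the exceptional condition.** If $m=1$, then $V_i$ is chosen before any answer depends on $O_i$. So Lemma 4(b) covers every condition.

If $m>1$, then $O_i$ is Haar. Condition on the seed and on all other rotations. Then $u_i$ is uniform on the sphere of radius $R_0$. Each term of $G_i$ is a known function of $s$ and $\|y-o_i-\alpha u_i\|$, with $\alpha\in[0,1]$ determined by $s$. So the answer at $(s,y)$ depends on $u_i$ only through $\langle u_i,y-o_i\rangle$.

Apply Gram–Schmidt to $o_i$ and $a_{i+1}$, and then to spanning vectors of the $y$-components of the successive slices. Pad the result to an orthonormal list $\xi_1,\dots,\xi_{n-k}$. Each $\xi_t$ is determined by the inner products of $u_i$ with the earlier vectors. Given those inner products, the remaining component of $u_i$ is uniform on a sphere in the orthogonal complement of the earlier vectors.

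By induction, $(\langle u_i,\xi_t\rangle)_t$ therefore has the same law as it would for a fixed orthonormal list. Since $4w_0\le\theta R_0/4$, inequality (1) shows that (C2) fails for $j=i$ with probability at most $2^{-k}\le\beta$.

**Step 4: union bound.** The total failure probability is at most $2IJ\beta\le4M^2(dM)^{-5/2}\le1/d$. ∎

**Theorem 2 (subexponential local work).** Under Assumption 3, there is a random $F$ satisfying Assumption 1 with the following property. If $1\le K\le2^{d/40}$, every $K$-query algorithm that uses at most
$$c\,\sqrt{1-\rho}\cdot\frac{L\Delta}{\varepsilon^2}$$
rounds outputs an $\varepsilon$-stationary point with probability at most $1/d$.

*Proof.* **Step 1: parameters.** Take $k=\lceil n/4\rceil$, so all rotations are Haar and $\tau_0\le4$. Put $k'=d-r-3$ and $\theta'=\sqrt{k'/n}\ge\sqrt{(1-\rho)/2}$. Let $\ell_0$ be the least integer with $A^{\ell_0-1}\ge1/\theta'$. Then $\ell_0\ge1$ and $\tau_{\ell_0}\le4A^2/\theta'$. By (6), $I\ge c\sqrt{1-\rho}\,M$.

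Consider an algorithm with fewer than $I$ rounds, and let it query its output in one extra round. In the virtual run, answer round $t$ with $f^{(i-1)}$, where $i$ is the $t$-th leaf. We show that the queries of this round are likely to miss the support of every $G_j$ with $j\ge i$.

**Step 2: the slice misses the leaf.** Each level-$\ell_0$ block contains exactly one leaf. Let $i'$ be the first move of the level-$\ell_0$ block that contains $i$. The leaf starts at
$$o_i=o_{i'}+U_{i'}O_{i'}z,$$
where $z\in R_{\ell_0}e_1+\mathcal K_{\ell_0-1}$ does not depend on $O_{i'}$. By (3), $\|z\|\ge64\tau_{\ell_0}$.

Let $V$ be the span of the $y$-components of the slice of round $t$. It does not depend on $O_{i'}$, because every earlier leaf precedes $i'$. Also $V+\operatorname{span}\{o_{i'}\}$ has dimension at most $r+2=n-k'$. Apply (1) with $k'$ in place of $k$. With probability at least $1-2^{-k'}$,
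$$\operatorname{dist}(o_i,V)>\theta'\|z\|/4\ge16A\tau_0.$$
By (3), the $y$-support of $G_i$ lies within distance $4A\tau_0$ of $o_i$. So the whole slice misses it.

**Step 3: the queries miss everything later.** Each query $(s,y)$ of round $t$ depends only on the seed and $O_1,\dots,O_{i-1}$. By Lemma 4(b), $\operatorname{span}\{y\}$ is $i$-clear with probability at least $1-2J\beta$.

If all the events in Steps 2 and 3 hold, the virtual and real runs coincide. Lemma 4(a) then gives $\|\nabla f\|\ge1/C_1$ at the output. Assumption 3 gives $M^2\le2^{d/10}/d^2$, and $\beta\le2^{1-n/8}$. So the failure probability is at most
$$I2^{-k'}+2IJK\beta\le8M(dM)^{-20}+5d^{-2}\le1/d.\qquad∎$$

### 4.8 One-round progress and convergence

**Lemma 5 (one round).** Let Assumptions 1 and 2 hold. Suppose $\nabla^2g=\nu I$ with $0<\nu\le L$. Put $\Phi=F+g$ and $x^+=\mathrm{Round}(x,g)$. Then $\Phi(x^+)\le\Phi(x)$, and for every fixed $z$,
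$$\mathbb E\,\Phi(x^+)\le\Phi(z)+\kappa\|z-x\|^2.$$

*Proof.* Add the constant $F(x)-F_1(x)$ to the local objective, and regard it as a function $\hat\Phi$ of $y=x+P^\top\zeta$. Since $\nabla(F-F_1)$ is $\delta$-Lipschitz,
$$\Phi(y)\le\hat\Phi(y)\le\Phi(y)+\delta\|y-x\|^2.$$
So a minimizer exists, and $\Phi(x^+)\le\Phi(y)+\delta\|y-x\|^2$ for every $y$ in the slice. Taking $y=x$ gives the first claim.

Now take $y=x+P^\top P(z-x)/\rho$. Then
$$\mathbb Ey=z,\qquad\mathbb E\|y-x\|^2=\|z-x\|^2/\rho,\qquad\mathbb E\|y-z\|^2=\omega\|z-x\|^2.$$
As $\Phi$ is $2L$-smooth, $\mathbb E\Phi(y)\le\Phi(z)+L\omega\|z-x\|^2$. Adding the $\delta$ term proves the second claim. ∎

**Theorem 3 (upper bound).** Under Assumptions 1 and 2, Algorithm 1 uses at most $T+1+\log_4\frac1{1-\rho}$ rounds. Its output $\hat x$ satisfies
$$\mathbb E\|\nabla F(\hat x)\|^2\le676\,\frac{(1-\rho)L+\delta}{\rho}\cdot\frac\Delta T.$$

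*Proof.* Suppose first that $\kappa>L/64$. Each projected gradient step lowers $F$ by at least $\rho\|\nabla F(x^t)\|^2/(2L)$ in expectation. This gives the bound $2L\Delta/(\rho T)$, which suffices because $L/\rho=L+\omega L\le65\kappa$.

Now let $\kappa\le L/64$. The round count follows from $L/\kappa\le1/(1-\rho)$. Each regularizer has Hessian at most $8\kappa(S+1)\le8\kappa(2+\log_4(L/\kappa))\le L$, so Lemma 5 applies throughout. Put $\Phi_s=F+g_s$ and $\mathcal E_s=\Phi_s(z^s)-\min\Phi_s$.

**Step 1: the first phase.** By Lemma 5,
$$\mathbb E[F(x^{t+1})\mid x^t]\le\min_z\{F(z)+2\kappa\|z-x^t\|^2\}\le\min(F+\pi_{x^t}).$$
Telescoping gives $\mathbb E\mathcal E_0\le\Delta/T$.

**Step 2: contraction.** Every $z$ with $\Phi_{s+1}(z)\le\Phi_{s+1}(z^s)$ satisfies
$$4\kappa\|z-z^s\|^2\le\Phi_s(z^s)-\Phi_s(z)\le\mathcal E_s.$$
This applies to $z^{s+1}$ and to a minimizer of $\Phi_{s+1}$. Using that minimizer in Lemma 5, we obtain
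$$\mathbb E\mathcal E_{s+1}\le\mathbb E\mathcal E_s/4,\qquad\mathbb E\|z^{s+1}-z^s\|^2\le\frac{4^{-s}\Delta}{4\kappa T}.$$

**Step 3: the gradient.** Differentiating $g_S$ gives
$$\nabla F(z^S)=\nabla\Phi_S(z^S)-8\kappa\sum_{s<S}(s+2)(z^{s+1}-z^s).$$
Since $\Phi_S$ is $2L$-smooth, $\mathbb E\|\nabla\Phi_S(z^S)\|^2\le4L\,\mathbb E\mathcal E_S\le4\kappa\Delta/T$. Minkowski's inequality and $\sum_{s\ge0}(s+2)2^{-s}=6$ now yield
$$\big(\mathbb E\|\nabla F(z^S)\|^2\big)^{1/2}\le(2+24)\sqrt{\kappa\Delta/T}.\qquad∎$$

### 4.9 The optimal number of rounds

**Corollary 1.** Suppose that $d-r\ge20\log_2(dM)$ and $(1-\rho)M\ge C\log\frac2{1-\rho}$. The least number of rounds in which a slice algorithm finds an $\varepsilon$-stationary point with probability at least $1/2$, for every $F$ satisfying Assumption 1, is
$$\Theta\Big(\frac{d-r}{r}\cdot\frac{L\Delta}{\varepsilon^2}\Big).$$

*Proof.* Theorem 1 gives the lower bound. With $N=1$ and $\delta=0$, Algorithm 1 is a slice algorithm. Theorem 3 and Markov's inequality give the upper bound. ∎

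For heterogeneous clients, Algorithm 1 attains this order whenever $\delta=O((1-\rho)L)$. This covers every degree of heterogeneity in the range $\rho\le1/2$ tested in [1]. In that range, no local solver or control variate improves on one projected gradient step per round by more than a constant factor in the worst case.

Some condition on the codimension is necessary. The trapping argument of [17, 18] shows this, and we include it for completeness.

**Proposition 1.** If $r=d-1$ and $M\ge2$, then $O(d\log(dM))$ rounds suffice.

*Proof.* Write $y\preceq x$ if $F(y)+\frac\varepsilon2\|y-x\|\le F(x)$. This relation is transitive. Maintain a box and a point $x$ in it such that no boundary point is $\preceq x$. Start with $x=0$ and the box $[-3\Delta/\varepsilon,3\Delta/\varepsilon]^d$.

Query the hyperplane that bisects a longest side. If it has points $\preceq x$ in the box, replace $x$ by one of least value. Two more rounds give $\nabla F(x)$. Stop if its norm is at most $\varepsilon$.

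Otherwise move a distance $\varepsilon/L$ against the gradient. Every point of this segment is $\preceq x$, so the segment stays in the box. No point of the cut is $\preceq$ the new point, since its value would be too low. Keep the half of the box that contains the new point.

The diameter halves every $d$ iterations, and the process must stop once it is below $\varepsilon/L$. ∎

## 5 Conclusion

Restricting local training to a subspace costs as many rounds as a smoothness constant of $\frac{1-\rho}{\rho}L$ would cost gradient descent, even for identical clients with unlimited computation. For such clients, the factor $\rho^{-2}$ in the noise-free term of [1] can be replaced by $(1-\rho)/\rho$ using a different local solver, and by nothing smaller. As $\rho\to1$, reaching this limit takes exponentially many local queries.

We have not studied the noise term or optimized the constants. We also do not know whether Theorem 2 is tight for efficient local solvers, or what the complexity is for codimensions between $2$ and $20\log_2(dM)$.
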